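# The Oracle Property in Time-Varying Mixture Copula Models: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Cai, Hafner and Liu (2022) select the components of a time-varying mixture copula by a group SCAD penalty and state an oracle property for the resulting estimator. We show that their tuning condition $\gamma_T=o(T^{1/10})$ cannot deliver this property: in a smooth example with independent data, sparsity fails with probability tending to one. We then prove the property for every global maximizer when $T^{1/10}\ll\gamma_T\ll T^{1/2}$, with a corrected bias term. The proof is self-contained and rests on three comparisons of the objective function. It assumes compact parameter ranges, identification, nonsingular information, smooth true curves with positive active weights, slowly growing scores and regular root-$T$ estimation of the marginal models. These conditions replace those of the original supplement, which we could not consult.

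*Key words and phrases:* Copula Selection; Local Likelihood; Mixture Copula; Oracle Property; SCAD.

## 1. Introduction

A mixture of copulas can describe several patterns of dependence at once, but one must decide which components to keep. Cai and Wang (2014) make this decision by penalizing constant mixture weights. Yang, Cai, Hafner and Liu (2022), henceforth YCHL, let the weights and dependence parameters vary with time, and apply the smoothly clipped absolute deviation (SCAD) penalty to the norm of each weight curve. Their main result, Theorem 2, asserts that redundant weights are estimated as zero and that the remaining estimators are asymptotically normal.

Oracle properties are usually proved along the lines of Fan and Li (2001), who construct a consistent local maximizer and then examine its penalized score equations. Wang and Xia (2009) and Cai, Juhl and Yang (2015) develop this approach for kernel estimators with grouped penalties. Li, Ke and Zhang (2015) show that a kernel estimator coincides with an oracle estimator, after replacing the likelihood by a quadratic function and the penalty by a linear one. For linear regression, Kim, Choi and Oh (2008) and Zhang and Zhang (2012) treat global solutions. Copula models also require control of the ranks of estimated residuals, for which see Chen and Fan (2006) and Omelka, Hudecová and Neumeyer (2021).

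The purpose of this paper is to give a short proof of the theorem of YCHL. However, the theorem cannot be proved as printed. Its Condition B1 requires $\gamma_T=o(T^{1/10})$, whereas the noise that the penalty must suppress has norm of order $T^{1/10}$. Theorem 3 below gives an example in which every such tuning sequence fails. In addition, the printed bias omits a term that can arise when the dependence parameters vary with time. We therefore prove a corrected statement. Under Conditions C1–C5 below, every global maximizer is $\sqrt{Th}$-consistent if $\gamma_T=o(T^{1/2})$, and has the oracle property if also $\gamma_T/T^{1/10}\to\infty$.

The proof compares a maximizer with three competitors. Comparison with the true curves shows that the penalty is flat on the active weights. Replacing the estimate at a single time point by the truth then cannot raise the penalty, which gives the convergence rate. Finally, deleting the redundant weights saves more in penalty than it costs in likelihood. The last comparison goes back to Fan and Li (2001), and the passage from an average rate to a pointwise rate follows the order of Wang and Xia (2009).

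The probabilistic part is short because the model of YCHL already makes the innovations independent. We need no mixing inequality, blocking argument, empirical process theorem or preliminary theory for the unpenalized estimator. The only limit theorem quoted is Lyapunov's.

One limitation should be stated at the outset. The regularity conditions A1–A6 of YCHL and their proofs are in an online supplement that we could not consult. We state our conditions in full and do not claim that A1–A6 imply them. YCHL describe A1–A6 as conditions for the unpenalized estimator, and our counterexample satisfies every hypothesis in their main text.

Section 2 gives the model and the corrected theorems, Section 3 presents the counterexample, and Section 4 concludes. All proofs are in the Appendix.

## 2. Time-Varying Mixture Copula Models

### 2.1 Model setup

For $i=1,\dots,T$ and $s=1,\dots,N$, let
$$
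X_{si}=\mu_{si}(\psi_0)+\sigma_{si}(\psi_0)\epsilon_{si}. \tag{2.1}
$$
The functions $\mu_{si}(\cdot)$ and $\sigma_{si}(\cdot)>0$ are measurable with respect to $\mathcal F_{i-1}$, the $\sigma$-field of past observations and of current and past exogenous variables. As in YCHL, the vector $\epsilon_i$ is independent of $\mathcal F_{i-1}$, and its marginal distributions $F_s$ do not depend on time. The vector $u_i=(F_s(\epsilon_{si}))_{s\le N}$ has density $f(\cdot\,;\delta_0(t_i))$, where $t_i=i/T$ and
$$
f(u;\delta)=\sum_{k=1}^d\lambda_kc_k(u;\theta_k),\qquad \ell(u,\delta)=\log f(u;\delta). \tag{2.2}
$$
The $c_k$ are copula densities, $\lambda$ lies in the unit simplex, and $\theta_k$ lies in a compact interval $\Theta_k$. Since $\epsilon_i$ is $\mathcal F_i$-measurable, **the vectors $u_1,\dots,u_T$ are independent**.

The first $d_0$ components are active, and $\lambda_{0k}\equiv0$ for $k>d_0$. We eliminate $\lambda_1=1-\sum_{k\ge2}\lambda_k$ and write $\delta=(z,\eta)$ with $z=(\delta_a,\lambda_b)$, where
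$$
\delta_a=(\theta_1,\dots,\theta_{d_0},\lambda_2,\dots,\lambda_{d_0}),\qquad \lambda_b=(\lambda_k)_{k>d_0},\qquad \eta=(\theta_k)_{k>d_0}.
$$
The ranges of $z$ and $\eta$ are compact and convex. The true value of $z$ is $z_0(t)=(\delta_{0a}(t),0)$. The parameter $\eta$ is unidentified, and we omit it when $\lambda_b=0$.

Let $f_t=f(\cdot\,;z_0(t))$, and let $E_t$ denote expectation when $U$ has density $f_t$. Primes denote derivatives in $z$, dots denote derivatives in $t$, and $\ell_a'$ is the gradient in $\delta_a$. Let $\Delta(u)=\min_s\min(u_s,1-u_s)$.

Given an estimator $\hat\psi$, let $\hat\epsilon_{si}$ be the residuals from (2.1). Put $\hat F_s(y)=(T+1)^{-1}\sum_iI(\hat\epsilon_{si}\le y)$ and $\hat u_i=(\hat F_s(\hat\epsilon_{si}))_{s\le N}$. We assume the following.

**(C1)** The curve $\delta_{0a}$ is twice continuously differentiable on $[0,1]$. For $k\le d_0$ and all $t$, $\lambda_{0k}(t)>0$ and $\theta_{0k}(t)$ is interior to $\Theta_k$.

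**(C2)** For all $t$ and $\eta$, $f(\cdot\,;z,\eta)=f_t$ only if $z=z_0(t)$, and $-E_t\ell''(U,z_0(t),\eta)$ is positive definite.

**(C3)** Each $c_k$ is positive. It and its first two derivatives in $\theta$ are continuous on $(0,1)^N\times\Theta_k$ and continuously differentiable in $u$. Let $\mathcal G$ consist of $\ell$, for all $\delta$, and of its first and second partial derivatives in $\delta$, for $z$ in a fixed compact neighborhood of $z_0([0,1])$ and all $\eta$. For some $C_0\ge1$ and $\nu>0$, every $g\in\mathcal G$ satisfies
$$
|g(u,\delta)|+\Delta(u)\,|\partial_ug(u,\delta)|\le M(u):=C_0\Delta(u)^{-\nu}.
$$

**(C4)** The kernel $K$ is a symmetric probability density, continuous on $[-1,1]$ and zero elsewhere, and $h\propto T^{-1/5}$.

**(C5)** We have $\hat\psi-\psi_0=O_p(T^{-1/2})$. Each $F_s$ has a continuous density whose product with $1+|y|$ is bounded. The functions $\mu_{si},\sigma_{si}$ are continuously differentiable on a ball around $\psi_0$, and
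$$
D_i=1+\max_s\sup_{\text{ball}}\frac{|\partial_\psi\mu_{si}|+|\partial_\psi\sigma_{si}|}{\sigma_{si}}
$$
satisfies $\sup_{i,T}ED_i^p<\infty$ for some $p>2$ with $\nu+1/(5p)<1/10$.

**Remark 1.** Stationarity and mixing of the observations are allowed but not required. Condition C3 permits unbounded scores, in particular logarithmic singularities. It does restrict the ratio $c_k/f_t$ for a redundant component. For example, it excludes a redundant Gumbel copula in a Clayton–Frank mixture, one of the simulation designs of YCHL, where the information for the redundant weight is infinite.

### 2.2 Penalized estimation and the oracle property

Let $w_{ij}=K((t_i-t_j)/h)/(Th)$ and $L_j(\delta)=\sum_iw_{ij}\ell(\hat u_i,\delta)$. On the feasible set, criterion (2.4) of YCHL divided by $T$ is
$$
Q=\sum_{j=1}^TL_j(\delta(t_j))-\sum_{k=1}^dP(\|\lambda_{\cdot k}\|),\qquad \|\lambda_{\cdot k}\|^2=\sum_{j=1}^T\lambda_k(t_j)^2. \tag{2.3}
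$$
Here $P$ is the SCAD penalty with parameters $\gamma=\gamma_T>0$ and $\varrho>2$. It is nondecreasing with slope at most $\gamma$, and
$$
P(x)=\gamma x\quad(0\le x\le\gamma),\qquad P(x)=(\varrho+1)\gamma^2/2\quad(x\ge\varrho\gamma).
$$

The argument of $Q$ is a matrix with rows $\delta(t_1),\dots,\delta(t_T)$. A global maximizer exists by compactness, and $\hat\delta$ denotes any measurable choice of one. For fixed $\tau\in(0,1)$, $\hat\delta(\tau)$ means row $\lceil T\tau\rceil$.

**Theorem 1.** *Under C1–C5, if $\gamma_T=o(T^{1/2})$, then $\hat z(\tau)-z_0(\tau)=O_p((Th)^{-1/2})$.*

This range of $\gamma_T$ contains the range in Condition B1, so the consistency result of YCHL needs no change of tuning.

Let $v_0=\int K^2$, $\mu_2=\int x^2K(x)\,dx$ and $\Sigma_a(\tau)=E_\tau(\ell_a'\ell_a'^{\top})$, with the score evaluated at $z_0(\tau)$. Define
$$
B_a(\tau)=\frac{\mu_2}{2}\,\Sigma_a(\tau)^{-1}\int\ell_a'(u,z_0(\tau))\,\ddot f_\tau(u)\,du. \tag{2.4}
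$$

**Theorem 2 (Oracle Property).** *Assume C1–C5 and $\gamma_T=o(T^{1/2})$. If $d>d_0$, assume also that $\gamma_T/T^{1/10}\to\infty$. Then:*

*(a) Sparsity: with probability tending to one, $\|\hat\lambda_{\cdot k}\|=0$ for all $k>d_0$, and each $\hat\delta_a(t_j)$ maximizes the unpenalized $L_j$ over the submodel $\lambda_b=0$.*

*(b) Asymptotic normality:*
$$
\sqrt{Th}\,\{\hat\delta_a(\tau)-\delta_{0a}(\tau)-h^2B_a(\tau)\}\to N(0,\,v_0\Sigma_a(\tau)^{-1}).
$$

**Remark 2.** YCHL write the covariance as $v_0\Sigma_a^{-1}\Omega_a\Sigma_a^{-1}$, where $\Omega_a$ sums the lagged second moments of the score. This must be read in free coordinates such as ours, since otherwise the score has nonzero mean and the sum diverges. Independence and the information identity then give $\Omega_a=\Sigma_a$, so the two covariances agree. The joint limit with $\hat\lambda_1$ follows by linearity.

**Remark 3.** By the chain rule,
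$$
B_a=\frac{\mu_2}{2}\Big\{\ddot\delta_{0a}+\Sigma_a^{-1}\int\ell_a'R\,du\Big\},\qquad
R=\sum_{k\le d_0}\big(2\dot\lambda_{0k}\dot\theta_{0k}\,\partial_\theta c_k+\lambda_{0k}\dot\theta_{0k}^2\,\partial_\theta^2c_k\big).
$$
The printed bias is the first term. It is correct whenever the $\dot\theta_{0k}(\tau)$ vanish, and hence for stationary innovations, but not in general (see Remark 5). For the bias of local constant mixture likelihood in regression, compare Huang, Li and Wang (2013).

**Remark 4.** Condition C5 and the bound on $\partial_ug$ are used only in Lemma 1. Given the conclusion of that lemma, the proofs apply to any envelope $M\ge1$ of $\mathcal G$ with $\sup_\delta\int M^4f(u;\delta)\,du<\infty$.

## 3. A Counterexample

Take $N=d=2$ and $X_i=\epsilon_i$ with standard normal margins, so that there is no $\psi$ to estimate. Let $\zeta_1,\dots,\zeta_4$ be nonzero smooth functions on $[0,1]$ with disjoint supports, zero integrals and $|\zeta_m|\le1/2$. Put $\varphi_m(u)=\zeta_m(u_1)\zeta_m(u_2)$ and
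$$
c_1(u;\theta)=1+\varphi_1+\theta\varphi_2,\qquad c_2(u;\theta)=1+\varphi_3+\theta\varphi_4,\qquad \theta\in[-1,1]. \tag{3.1}
$$
These are smooth copula densities with values in $[3/4,5/4]$. Linear independence of the $\varphi_m$ gives identification and nonsingular information. Thus C2, C3 and C5 hold for any true curve satisfying C1.

**Theorem 3.** *In model (3.1), assume C4 and let $\lambda_{01}\equiv1$ and $\theta_{01}\equiv0$, so that the data are independent and identically distributed.*

*(a) If $\gamma_T=o(T^{1/10})$, then with probability tending to one no local maximizer of $Q$ has $\|\lambda_{\cdot2}\|=0$.*

*(b) If $\gamma_T=1/T$, then for no sequence of local maximizers does $\sqrt{Th}\,(\hat\theta_1(\tau),\hat\lambda_1(\tau)-1)$ have a centered normal limit, degenerate or not.*

Both tuning choices satisfy B1. Hence both parts of the printed theorem fail here, even when read as assertions that a suitable local maximizer exists. Part (a) also shows that the exponent $1/10$ in Theorem 2 cannot be lowered.

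**Remark 5.** To see the missing bias term, take $d_0=2$ in (3.1), with $\lambda_{01}(t)=(1+t)/3$, $\theta_{01}(t)=t/2$ and $\theta_{02}\equiv0$. The printed bias is zero. However, $R=\varphi_2/3$, so $R/f_\tau$ is the score for $\theta_1$ divided by $1+\tau$. The $\theta_1$ coordinate of $B_a(\tau)$ is therefore $\mu_2/\{2(1+\tau)\}$. Since $\sqrt{Th}\,h^2$ is a positive constant, this term does not vanish in the limit.

## 4. Conclusion

Under C1–C5, the penalized estimator of YCHL has the oracle property when $T^{1/10}\ll\gamma_T\ll T^{1/2}$, with bias given by (2.4). The printed tuning condition gives consistency but does not ensure selection. It would be useful to extend the argument to redundant components with infinite information, and to active weights that vanish at some times.

## Appendix: Mathematical Proofs

Throughout, $C$ is a generic constant, $T$ is large, and "w.h.p." means with probability tending to one. Suprema over $\delta$ run over the domains in C3.

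### A.1 Preliminary lemmas

Every $f(\cdot\,;\delta)$ has uniform margins, so it gives mass at most $2Nx$ to $\{\Delta<x\}$. As $\nu<1/4$, this and Hölder's inequality yield
$$
\sup_\delta\int M^4f\,du<\infty,\qquad \lim_{x\to0}\,\sup_\delta\int_{\Delta<x}M^3f\,du=0. \tag{A.1}
$$
Near the true curve, the first two derivatives of $f$ are bounded by $CM^2f$. By (A.1), the integrals used below converge uniformly at the boundary of the cube. They are therefore continuous in their parameters, and $\int f\,du=1$ may be differentiated twice. At $z_0(t)$ this gives $E_t\ell'=0$, $E_t\partial_\eta\ell'=0$ and $-E_t\ell''=E_t\ell'\ell'^\top$.

The first lemma removes the effect of estimating the margins.

**Lemma 1.** *For $g\in\mathcal G$, $\ \max_j\sum_iw_{ij}\sup_\delta|g(\hat u_i,\delta)-g(u_i,\delta)|=o_p(T^{-2/5})$.*

*Proof.* We use an exponential bound of the type in Freedman (1973). Let $Y_i\in[0,1]$ be $\mathcal F_i$-measurable and put $\pi_i=E(Y_i\mid\mathcal F_{i-1})$. For $|v|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $E(e^{vY_i}\mid\mathcal F_{i-1})\le e^{(v+v^2)\pi_i}$. Iterate over any fixed set of indices and apply Markov's inequality. For $0<v\le1$, outside an event of probability $2T^{-2}$,
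$$
\Big|\sum(Y_i-\pi_i)\Big|\le v\sum\pi_i+2v^{-1}\log T. \tag{A.2}
$$

Put $x_i=T^{-1/2}D_i\log T$, which is $\mathcal F_{i-1}$-measurable. By C5, the gradient of $F_s\{(X_{si}-\mu_{si}(\psi))/\sigma_{si}(\psi)\}$ in $\psi$ is at most $CD_i$. Hence w.h.p. $|F_s(\hat\epsilon_{si})-u_{si}|\le x_i$ for all $s,i$. On this event, with $q=F_s(y)$,
$$
\sum_iI(u_{si}<q-x_i)\le(T+1)\hat F_s(y)\le\sum_iI(u_{si}\le q+x_i).
$$
Round $q$ to a multiple of $1/T$, downward on the left and upward on the right. Each indicator then has conditional mean within $x_i+1/T$ of $q$. Applying (A.2) with $v=T^{-1/2}$ at all $T+1$ multiples gives $\sup_y|\hat F_s(y)-F_s(y)|=O_p(T^{-1/2}\log T)$. Since $D_i\ge1$, it follows that $\max_i|\hat u_i-u_i|/x_i=O_p(1)$.

Next, $\Delta(\hat u_i)\ge1/(T+1)$, and $\max_i\Delta(u_i)^{-1}=O_p(T)$ by a union bound. Use the gradient bound in C3 when $|\hat u_i-u_i|\le\Delta(u_i)/2$, and the bound on $|g|$ otherwise. Uniformly in $i$, we obtain
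$$
\sup_\delta|g(\hat u_i,\delta)-g(u_i,\delta)|\le O_p(T^\nu)\,Y_i,\qquad Y_i=\min\{1,x_i/\Delta(u_i)\}.
$$
For these variables, $\pi_i\le\int_0^1\min(1,2Nx_i/y)\,dy\le Cx_i\log T$.

Apply (A.2) with $v=1$ to each of the $T$ windows $W_j=\{i:|t_i-t_j|\le h\}$. Since $w_{ij}\le C/(Th)$, w.h.p. for all $j$,
$$
\sum_iw_{ij}Y_i\le\frac{C\log^2T}{\sqrt T}\cdot\frac1{Th}\sum_{i\in W_j}D_i+\frac{C\log T}{Th}.
$$
By Hölder's inequality,
$$
\frac1{Th}\sum_{i\in W_j}D_i\le C\Big(\frac1{Th}\sum_{i=1}^TD_i^p\Big)^{1/p}=O_p(h^{-1/p}).
$$
The quantity in the lemma is thus $O_p(T^{\nu-1/2+1/(5p)}\log^2T)$, which is $o_p(T^{-2/5})$ by C5. ∎

Let $m_j=\sum_iw_{ij}$, which lies in $[1/3,2]$, and define
$$
\bar t_j=m_j^{-1}\sum_iw_{ij}t_i,\qquad \bar z_j=z_0(\bar t_j),\qquad r_j=\sup_\eta|L_j'(\bar z_j,\eta)|,\qquad \|r\|^2=\sum_jr_j^2.
$$
We have $|\bar t_j-t_j|\le h$, and $\bar t_j=t_j$ when $h<t_j<1-h$. Centering at $\bar t_j$ removes the first-order bias near the endpoints, a device related to Mammen and Marron (1997).

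**Lemma 2.**

*(i) For $g\in\mathcal G$, $\ \max_j\sup_\delta|\sum_iw_{ij}g(\hat u_i,\delta)-m_jE_{\bar t_j}g(U,\delta)|=o_p(1)$.*

*(ii) $\max_jr_j=o_p(1)$ and $\|r\|=O_p(T^{1/10})$.*

*(iii) For $j=\lceil T\tau\rceil$, we have $r_j=O_p(T^{-2/5})$ and*
$$
\sqrt{Th}\,\{L_{j,a}'(\bar z_j)-h^2\Sigma_a(\tau)B_a(\tau)\}\to N(0,v_0\Sigma_a(\tau)).
$$

*Proof.* By Lemma 1 we may replace $\hat u_i$ by $u_i$ throughout.

(i) For a fixed function $G$ with $|G|\le CM$, independence gives
$$
\sum_jE\Big|\sum_iw_{ij}\{G(u_i)-EG(u_i)\}\Big|^4\le CT(Th)^{-2}\to0. \tag{A.3}
$$
Given $x\in(0,1)$, uniform continuity on $\{\Delta\ge x\}$ provides a finite set of parameters such that each $g(\cdot,\delta)$ differs from some $g(\cdot,\delta^*)$, with $\delta^*$ in that set, by at most $G_x=x+2M\,I(\Delta<x)$. By (A.1), $\sup_tE_tG_x\to0$ as $x\to0$. Applying (A.3) to $G_x$ and to the finitely many $g(\cdot,\delta^*)$ gives the claim with centering $\sum_iw_{ij}E_{t_i}g$. Uniform continuity of $E_tg(U,\delta)$ allows us to replace this by $m_jE_{\bar t_j}g$.

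(ii) The first claim follows from (i) and $E_t\ell'=0$. For the second, expand about $\bar t_j$. The linear term vanishes, so
$$
\sum_iw_{ij}f_{t_i}=m_jf_{\bar t_j}+\sum_iw_{ij}(t_i-\bar t_j)^2\int_0^1(1-v)\,\ddot f_{\bar t_j+v(t_i-\bar t_j)}\,dv. \tag{A.4}
$$
Let $g$ be an entry of $\ell'$ or $\partial_\eta\ell'$ at $(\bar z_j,\eta)$. Then $E_{\bar t_j}g=0$, and $|\ddot f_t|\le CM^2f_t$. Hence $\sum_iw_{ij}g(u_i)$ has mean $O(h^2)$ and variance $O(1/(Th))$. Its second moment is $O(T^{-4/5})$, uniformly in $j$ and $\eta$.

Because $\lambda_b=0$ at $\bar z_j$, each coordinate $S$ of $L_j'(\bar z_j,\eta)$ depends on at most one scalar $\theta_k$ with $k>d_0$. For any fixed $\theta^*\in\Theta_k$,
$$
\sup_\theta|S(\theta)|\le|S(\theta^*)|+\int_{\Theta_k}|\partial_\theta S(\theta)|\,d\theta.
$$
Minkowski's inequality gives $\max_jEr_j^2=O(T^{-4/5})$. This proves (ii) and the first claim in (iii).

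(iii) Here $\bar t_j=t_j\to\tau$. Riemann sums give $\sum_iw_{ij}(t_i-t_j)^2\sim\mu_2h^2$ and $Th\sum_iw_{ij}^2\to v_0$. By (A.4) and continuity, the score has mean $h^2\Sigma_aB_a+o(h^2)$, and $Th$ times its covariance tends to $v_0\Sigma_a$. After scaling by $\sqrt{Th}$, the fourth moments of its independent centered summands add up to $O(1/(Th))$. Lyapunov's central limit theorem applies. ∎

**Lemma 3.** *There are constants $\kappa,\beta,C>0$ such that w.h.p., for all $j$ and all feasible $(z,\eta)$,*
$$
L_j(z,\eta)-L_j(\bar z_j)\le r_j|z-\bar z_j|-\kappa|z-\bar z_j|^2, \tag{A.5}
$$
$$
|L_j'(z,\eta)|\le r_j+C|z-\bar z_j|\qquad\text{if }|z-\bar z_j|\le\beta. \tag{A.6}
$$

*Proof.* By C2, continuity and compactness, we can choose $\beta$ so that $-E_t\ell''(U,z,\eta)$ is uniformly bounded and uniformly positive definite for $|z-z_0(t)|\le\beta$. By Lemma 2(i), w.h.p. the same is true of $-L_j''$ for $|z-\bar z_j|\le\beta$. Taylor's formula gives both inequalities in this ball.

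On the compact set of $(t,z,\eta)$ with $|z-z_0(t)|\ge\beta$, the Kullback–Leibler divergence $E_t\{\ell(U,z_0(t))-\ell(U,z,\eta)\}$ is continuous and positive, as in Wald (1949). By Lemma 2(i), w.h.p. the left side of (A.5) is below a fixed negative constant outside the ball. Since the range of $z$ is bounded, (A.5) holds there after reducing $\kappa$. ∎

### A.2 Proof of Theorem 1

Work on the event of Lemma 3. Put $e_j=|\hat z(t_j)-\bar z_j|$ and $\|e\|^2=\sum_je_j^2$.

*First comparison: replace every row by the truth.* The total penalty always lies between $0$ and $C\gamma^2$. Comparing $\hat\delta$ with the matrix whose rows are $(\bar z_j,\hat\eta(t_j))$, and using (A.5), we get
$$
0\le\|r\|\,\|e\|-\kappa\|e\|^2+C\gamma^2.
$$
Thus $\|e\|\le C(\|r\|+\gamma)=o_p(\sqrt T)$. The true active weights are bounded away from zero and $\gamma=o(\sqrt T)$, so w.h.p.
$$
\|\hat\lambda_{\cdot k}\|>\varrho\gamma+1\qquad(k\le d_0). \tag{A.7}
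$$

*Second comparison: replace only row $j$ by the truth.* Each active norm changes by at most one, so by (A.7) its penalty is unchanged. No redundant norm increases. Maximality therefore forces $L_j(\hat\delta(t_j))\ge L_j(\bar z_j)$, and (A.5) gives
$$
e_j\le r_j/\kappa\qquad\text{for every }j. \tag{A.8}
$$
Taking $j=\lceil T\tau\rceil$, for which $\bar z_j=z_0(\tau)+O(1/T)$, and applying Lemma 2(iii) proves the theorem. ∎

### A.3 Proof of Theorem 2

(a) Suppose $d>d_0$. By (A.8) and Lemma 2(ii), w.h.p. $\max_je_j\le\beta$ and $\|\hat\lambda_{\cdot k}\|\le\|r\|/\kappa\le\gamma$ for $k>d_0$.

*Third comparison: move all redundant weight to component 1.* This sets $\lambda_b=0$ in every row and leaves $\hat\delta_a$ and $\hat\eta$ fixed. The active penalties are unchanged by (A.7), so the penalty falls by exactly $\gamma\sum_{k>d_0}\|\hat\lambda_{\cdot k}\|$. Along the move, row $j$ stays within $e_j$ of $\bar z_j$. By (A.6), (A.8) and the Cauchy–Schwarz inequality, the likelihood falls by at most
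$$
\sum_jCr_j\sum_{k>d_0}\hat\lambda_k(t_j)\le C\|r\|\sum_{k>d_0}\|\hat\lambda_{\cdot k}\|.
$$
Since $C\|r\|<\gamma$ w.h.p., maximality forces $\|\hat\lambda_{\cdot k}\|=0$ for every $k>d_0$.

Now, also when $d=d_0$, replacing one row by any feasible row with $\lambda_b=0$ leaves the penalty unchanged, by (A.7). Hence $\hat\delta_a(t_j)$ maximizes $L_j$ over that submodel.

(b) Let $j=\lceil T\tau\rceil$. By Theorem 1 and C1, the maximizer in (a) is w.h.p. interior to the submodel, so $L_{j,a}'(\hat z(t_j))=0$. Integrating the Hessian along the segment from $\bar z_j$ and using Lemma 2(i), we obtain
$$
\{\Sigma_a(\tau)+o_p(1)\}\{\hat\delta_a(t_j)-\delta_{0a}(t_j)\}=L_{j,a}'(\bar z_j).
$$
The result follows from Lemma 2(iii), since $|t_j-\tau|\le1/T$ and $\sqrt{Th}\,h^2$ is constant. ∎

### A.4 Proof of Theorem 3

Put $\chi=\varphi_3-\varphi_1/(1+\varphi_1)$ and
$$
H_j=\sum_iw_{ij}\chi(\hat u_i)-\Big|\sum_iw_{ij}\varphi_4(\hat u_i)\Big|.
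$$
Consider a row with $\lambda_1>0$ and $|\theta_1|<1$. Move weight from component 1 to component 2 at unit speed, keeping $\lambda_1\theta_1$ and $\theta_2$ fixed. Because the $\varphi_m$ have disjoint supports, $L_j$ changes at the rate
$$
\sum_iw_{ij}\frac{\varphi_3-\varphi_1+\theta_2\varphi_4}{f}(\hat u_i)\ \ge\ H_j-C\lambda_2(t_j). \tag{A.9}
$$

Let $\tilde H_j$ be $H_j$ with $u_i$ in place of $\hat u_i$. The score for $\lambda_2$ at the truth is $\chi+\theta_2\varphi_4$, so Lemma 1 gives $\max_j|H_j-\tilde H_j|=o_p((Th)^{-1/2})$. Under the true density $1+\varphi_1$, the variables $\chi$ and $\varphi_4$ are bounded, centered, uncorrelated and nondegenerate. For $h<t_j<1-h$, the $\tilde H_j$ have a common distribution, and the central limit theorem gives
$$
\Pr(\sqrt{Th}\,\tilde H_j>2)\to\pi_*>0. \tag{A.10}
$$

(a) The variables $\tilde H_j$ and $\tilde H_l$ are independent when $|j-l|>2Th$. The proportion of indices at which the event in (A.10) occurs thus has variance $O(h)$. Consequently, w.h.p. the set $J=\{j:H_j>(Th)^{-1/2}\}$ has $|J|\ge\pi_*T/2$.

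Suppose a local maximizer has $\lambda_{\cdot2}=0$. Each $\theta_1(t_j)$ is then a local, hence global, maximizer of the concave function $\theta_1\mapsto L_j$. By (A.5) and Lemma 2(ii), w.h.p. $|\theta_1(t_j)|\le r_j/\kappa<1$ for all $j$.

Make the above move in all rows of $J$ at once. The penalty on $\lambda_{\cdot1}$ stays constant because $\sqrt T>\varrho\gamma$. By (A.9), the right derivative of $Q$ is at least
$$
|J|(Th)^{-1/2}-\gamma|J|^{1/2}.
$$
This is positive because $\gamma^2Th=o(T)$, which contradicts local maximality.

(b) A nonpositive sequence can have a centered normal limit only if that limit is zero. Such a limit would therefore imply $\hat\lambda_2(\tau)=o_p((Th)^{-1/2})$ and $\hat\theta_1(\tau)=o_p(1)$. The move is then w.h.p. feasible in row $j=\lceil T\tau\rceil$, and it changes the penalty at rate at most $2\gamma$. Local maximality and (A.9) give, w.h.p.,
$$
H_j\le C\hat\lambda_2(\tau)+2/T=o_p((Th)^{-1/2}),
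$$
which contradicts (A.10). ∎
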